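# Defending Any Network in Security Diffusion Games with Resource Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security diffusion game, a defender distributes a budget $\Phi$ over a network with $n$ nodes and $m$ edges. An attacker then captures nodes, in an order of her choice, until a time limit $T$. Efficient defenses with a guarantee against all attacks have been known only for very simple networks.

We give one for every network, using extra resources. If $\beta\ge2$ and $\Phi+2m\le\beta T$, our polynomial-time algorithm spends $O(\beta^6\log^8\beta)\,T$ and certifies a loss no greater than that of the best defense with budget $\Phi$. This is a constant multiple of $\Phi$ whenever the average degree is bounded and $\Phi$ and $T$ are proportional to $n$. A polynomial overhead in $\beta$ is unavoidable: for some $\varepsilon>0$, certifying the same loss with $\beta^{1+\varepsilon}T$ resources is NP-hard.

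The analysis rests on Menger-type theorems that turn edge-disjoint paths into fast attacks. We also show that, with no extra resources, defending one minimum cut delays the capture of an entire connected network to within a factor $O(\log n)$ of the optimum.

## 1 Introduction

Security games with contagion usually let the attacker pick a first target and leave the rest to chance. Waniek, Michalak and Alshamsi [1] proposed a game in which she controls every step. As in the strategic diffusion model of Alshamsi et al. [2], the time needed to capture a node is inversely proportional to the number of its captured neighbours. The attacker can therefore weaken a well-protected node by surrounding it first.

A central question of [1] is how to defend a network against such an opponent. That paper answers it for stars and cliques. For other networks it offers an integer program that lists the attacker's strategies, and an experimental comparison of heuristics. It also proves that the attacker's problem is NP-complete, and points out that this hampers the defender, who would like to anticipate the attack.

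Related work does not settle the question. Waniek et al. [3] and Gutfraind et al. [4] study the complexity of ordering nodes when there is no defender. Li et al. [5] and Bai et al. [6] compare efficient defenses with an optimum that has a smaller budget. We adopt this measure, known as resource augmentation, but their attacks affect only a fixed neighbourhood of the target. Tan et al. [7] optimize a defense against an adaptive attacker in a different model, on series-parallel attack graphs.

We show that the defender can do without anticipating the attack. Our algorithm fortifies a few hubs and spreads the remaining resources over a fractional edge cut. With $\beta$ as in the abstract, it spends $O(\beta^6\log^8\beta)\,T$ and matches the optimal loss for budget $\Phi$ on every network. The random-network experiments of [1] have $\Phi=10n$, $T=n$ and bounded average degree. In that regime our overhead is a constant, although a large one, whatever the size or maximum degree of the network. We also prove that, unless P = NP, the exponent cannot be brought down to 1 by an efficient algorithm that certifies its loss.

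The main difficulty is to show that no cleverer defense is much cheaper than ours. For this we must construct attacks. We prove that an attacker with $\lambda$ edge-disjoint paths to a target needs to overcome only an $O(\log\lambda/\sqrt\lambda)$ share of the resources, however they are placed. This is tight up to the logarithm. We then extend the bound, with a smaller exponent, to any number of targets at once. Neither bound depends on the size of the network.

Finally, we consider a defender who only wants to delay the capture of a whole connected network. We determine the best possible delay up to a logarithmic factor. A minimum cut gives the lower bound, and a combination of the Greedy and Majority heuristics of [1, 2] gives the upper bound.

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected network with $n$ nodes and $m$ edges. We write $N(v)$ for the neighbours of $v$ and $d(v)$ for its degree. For a function $f$ on nodes or edges, $f(S)$ is its sum over $S$. Let $H_j=1+\frac12+\dots+\frac1j$, and put
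$$h(G)=\sum_{v\in V}\bigl(2+H_{d(v)}\bigr)\le n(3+\ln n).$$

Two nodes are *$\lambda$-linked* if they are equal or are joined by $\lambda$ edge-disjoint paths. By Menger's theorem, this holds exactly when no cut of fewer than $\lambda$ edges separates them. It is thus an equivalence relation. Its classes, the *$\lambda$-classes*, can be found by maximum flow computations.

A *$k$-tree* is a subtree of $G$ with $k\ge2$ nodes. A *fractional cut* for a family $\mathcal T$ of $k$-trees is a function $\ell:E\to\mathbb R_{\ge0}$ that gives every tree in $\mathcal T$ length at least 1. Let $\kappa(\mathcal T)$ be the least possible $\ell(E)$. By linear programming duality, $\kappa(\mathcal T)$ is also the largest total of a *packing*: numbers $y_U\ge0$, for $U\in\mathcal T$, with $\sum_{U\ni e}y_U\le1$ for every edge $e$.

We use Garg's polynomial-time 2-approximation for the shortest $k$-tree, with or without a prescribed root [8]. The following use of approximate separation is standard; see, e.g., [9].

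**Lemma 1.** *Let $\mathcal T$ consist of all $k$-trees containing a given node, or of all $k$-trees of a given subnetwork. A fractional cut with $\ell(E)\le3\kappa(\mathcal T)$ can be found in polynomial time.*

*Proof.* If $\mathcal T$ is empty, take $\ell=0$. Otherwise $1\le\kappa(\mathcal T)\le m$. For $z=1,\frac32,\frac94,\dots$, search for a fractional cut with $\ell(E)\le z$ by the ellipsoid method. At each candidate $\ell\ge0$ with $\ell(E)\le z$, Garg's algorithm either finds a tree shorter than 1 or shows that $2\ell$ is a fractional cut. In the latter case return $2\ell$. The search can fail only when $z<\kappa(\mathcal T)$, so we stop with $z\le\frac32\kappa(\mathcal T)$. ∎

## 3 The Model and the Defense Problem

**Definition 1 (Security Diffusion Game [1]).** The game is given by $(G,\Phi,T)$. First the defender chooses a *defense* $\phi:V\to\mathbb R_{\ge0}$ with $\phi(V)\le\Phi$. Then the attacker chooses an *attack* $\gamma$: a sequence of distinct nodes in which every node but the first, the *seed*, has an earlier neighbour. Let $c(v)$ be the number of earlier neighbours of $v$, with $c(v)=1$ for the seed. The attack takes time
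$$\sum_{v\in\gamma}\frac{d(v)+\phi(v)}{c(v)}.$$
The *loss* $L(\phi)$ is the largest number of nodes in an attack that takes time at most $T$. The least loss achievable with budget $\Phi$ is $L^*(\Phi)$.

It is convenient to allow arbitrary *weights* $w:V\to\mathbb R_{\ge0}$. We write $W=w(V)$ and call $\sum_{v\in\gamma}w(v)/c(v)$ the *cost* of $\gamma$.

An *extension* of a captured set $S$ is a sequence of distinct nodes outside $S$, each with a neighbour in $S$ or earlier in the sequence. Its cost is defined in the same way, with $c(v)$ counting both kinds of neighbours. If $S\subseteq S'$, deleting the nodes of $S'$ from an extension of $S$ gives an extension of $S'$ that costs no more. Hence extensions can be combined, and the result costs at most the sum of their costs. We use this throughout.

**Example 1.** Join $s$ to $v$ by $\lambda$ paths of length two. Give $v$ weight $\sqrt\lambda/2$ and each middle node weight $1/(2\sqrt\lambda)$, so that $W=\sqrt\lambda$. An attacker who holds $s$ and takes $c$ middle nodes before $v$ pays
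$$\frac{c}{2\sqrt\lambda}+\frac{\sqrt\lambda}{2c}\ge1=\frac W{\sqrt\lambda}.$$
Thus resources $\sqrt\lambda$ buy one unit of delay, although every cut between $s$ and $v$ has at least $\lambda$ edges.

## 4 Finding Near-Optimal Defense Strategies

Our main result is the following.

**Theorem 1.** *Let $(G,\Phi,T)$ be a game and let $\beta\ge2$ be an integer such that*

*(a) $\Phi+2m\le\beta T$, or*

*(b) $6\Phi\le\beta T$ and $T\ge6h(G)$.*

*One can compute in polynomial time a defense $\phi$ and an integer $\hat L$ with*
$$L(\phi)\le\hat L\le L^*(\Phi)\qquad\text{and}\qquad\phi(V)=O(\beta^6\log^8\beta)\,T.$$

In words, the defender matches the optimal loss and obtains a bound on what she will lose. Condition (b) covers dense networks as well: once $T$ exceeds a fixed multiple of $n\log n$, only the ratio $\Phi/T$ matters.

Section 4.1 shows that an overhead of this kind is necessary. Section 4.2 constructs attacks against arbitrary weights, and Section 4.3 uses them to prove the theorem.

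### 4.1 Complexity Analysis of the Defense Problem

**Theorem 2.** *(i) There is an $\varepsilon>0$ such that, for infinitely many constants $\beta$, it is NP-hard to distinguish $L^*(\Phi)<k$ from $L^*(\beta^{1+\varepsilon}T)\ge k$, given $k$ and a game with $\Phi+2m\le\beta T$.*

*(ii) With no restriction on $m$ and $T$, it is NP-hard to distinguish $L^*(0)<k$ from $L^*(KT)\ge k$, for every constant $K$.*

The number $\hat L$ decides gap problems of this form. So, unless P = NP, the exponent in Theorem 1 must exceed 1, and conditions (a) and (b) cannot be replaced by a bound on $\Phi/T$ alone.

*Proof.* It is NP-hard to distinguish 3-colourable 5-regular graphs from those in which every 3-colouring leaves some fixed fraction of the edges monochromatic [10]. As in [10], we repeat the associated two-prover game a constant number $r$ of times.

Let $A$ be the set of $r$-tuples of edges of the graph and $B$ the set of $r$-tuples of its vertices. Write $a\sim b$ if each coordinate of $b$ is an end of the corresponding coordinate of $a$. Each $a$ lies in $2^r$ such pairs and each $b$ in $5^r$. A label of $a$ properly colours each of its edges, and a label of $b$ colours each of its vertices. There are $6^r$ and $3^r$ labels respectively. A label $\alpha$ of $a$ induces a label $\pi_{ab}(\alpha)$ of $b$, and the pair is *satisfied* if $b$ receives that label.

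In the colourable case, permute the colours independently in each coordinate. This gives a random labelling that satisfies all pairs and in which every individual label is uniform. In the other case, by the parallel repetition theorem [11], no labelling satisfies more than a $2^{-\xi r}$ fraction of the pairs, where $\xi\in(0,1]$ is a constant. Put $g=\lfloor2^{\xi r/3}/5\rfloor$, with $r$ large.

The network is built as follows.

- **Nodes.** There is an $A$-node $(a,\alpha,j)$ for every $a\in A$, label $\alpha$ and $j\in\{1,\dots,2^r\}$. There is a $B$-node $(b,\sigma)$ for every $b\in B$ and label $\sigma$. There are also cliques $K_0$ and $K_a$, for $a\in A$, with $P$ nodes each. Here $P$ exceeds the total number of $A$- and $B$-nodes and satisfies $(1+H_P)/P\le24^{-r}$.
- **Edges.** Join $(a,\alpha,j)$ to $(b,\pi_{ab}(\alpha))$ for every $b\sim a$, and to $2^r$ nodes of $K_a$ used by no other $A$-node. Join every $B$-node to $8^r$ nodes of $K_0$.

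Let $k=(|A|+1)P$.

*The colourable case.* Capture $K_0$ in random order. Draw the random labelling and capture the corresponding $B$-nodes. For each $a$, capture $(a,\alpha,j)$ with the drawn label $\alpha$ and a random $j$. Then capture a random neighbour of it in $K_a$, and the rest of $K_a$ in random order.

A $B$-node is captured with probability $3^{-r}$, and then has $c=8^r$. An $A$-node is captured with probability $12^{-r}$, and then has $c=2^r$. A node of $K_a$ is the point of entry with probability at most $24^{-r}$. The random orders contribute at most $(1+H_P)/P$ to the expectation of $1/c(v)$ for a clique node. Hence, for any weights,
$$\text{some attack on at least $k$ nodes costs at most }2W/24^r.\tag{1}$$

*The other case.* Give each $A$-node weight $2^r/|A|$, each $B$-node weight $8^r/|B|$, and all other nodes weight 0. Then $W=2\cdot24^r$. We claim that every attack on $k$ nodes costs more than $g$. Suppose that one does not.

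An $A$-node has degree $2\cdot2^r$, so it costs at least $1/(2|A|)$. Hence at most $2g|A|$ of them are captured. They send at most $2g|A|2^r=2g|B|5^r$ edges to $B$-nodes, so at most $2g|B|$ $B$-nodes receive more than $8^r$ of these edges. Every other captured $B$-node costs at least $1/(2|B|)$. So at most $4g|B|$ $B$-nodes are captured.

By the choice of $P$, the attack enters every clique. For each $a$ it therefore contains a first node of the form $(a,\alpha_a,j)$. With at most one exception, caused by the seed, this node has $c_a\ge1$ earlier neighbours and all of them are $B$-nodes. Over the unexceptional $a$ we have $\sum1/c_a\le g|A|/2^r$. The Cauchy–Schwarz inequality then gives $\sum c_a\ge2^r|A|/(2g)$.

Thus $(b,\pi_{ab}(\alpha_a))$ is captured for at least a $1/(2g)$ fraction of the pairs. The tuples $b$ with more than $16g^2$ captured labels account for at most a $1/(4g)$ fraction of the pairs. Label each $a$ by $\alpha_a$, and each $b$ by a random captured label if it has one. The expected fraction of satisfied pairs is at least $1/(64g^3)>2^{-\xi r}$. This contradiction proves the claim.

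For (i), let $T=2m$, $\Phi=2\cdot24^rT/g$ and $\beta=\lceil\Phi/T\rceil+1$. In the second case, the defense $Tw/g$ shows that $L^*(\Phi)<k$. In the colourable case, (1) with weights $d+\phi$ shows that $L^*(24^rT/4)\ge k$. Since $g$ grows exponentially in $r$, we have $24^r/4\ge\beta^{1+\varepsilon}$ for a fixed $\varepsilon>0$ and all large $r$.

For (ii), keep $T$ and $k$ and add a sufficiently large clique with more than $T+1$ nodes. Join each old node $v$ to $\lceil Tw(v)/g\rceil$ new nodes, using each new node at most once. No attack can enter the new clique in time $T$. The added degrees play the part of the defense $Tw/g$, so $L^*(0)<k$ in the second case. The degrees of the old nodes now sum to at most $2T+\Phi$. So in the colourable case, against any budget $24^rT/4$, (1) gives an attack on $k$ nodes in time at most $T/2+4T/24^r+4T/g\le T$. It remains to take $24^r/4\ge K$. ∎

### 4.2 Attack Strategies for Well-Linked Nodes

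We will build $q$ attacks together, so that their total cost is small. Edge-disjoint paths may cross at many nodes, and the attacks cannot all afford to pass through each crossing. An attack that stops at a crossing hands its paths over to the others. The danger is that, over many crossings, some attack loses all of its paths. The next lemma prevents this.

Call $x\in\mathbb R^q$ *$M$-balanced* if its entries sum to $qM$ and
$$x(J)\le|J|\,(M+q-|J|)\quad\text{for all }J\subseteq\{1,\dots,q\}.$$
Taking $|J|=q-1$ shows that every entry is at least $M-q+1$. Up to an affine change, these are Landau's inequalities for tournament scores [12]. Keeping merged flows balanced is also the theme of work on confluent flows [13].

**Lemma 2.** *Let $x$ be $M$-balanced, with $x_1\ge\dots\ge x_q$. If, for each pair $i<j$, at most one unit is moved from entry $i$ to entry $j$, the result is $M$-balanced.*

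*Proof.* A set $J$ gains at most the number of pairs $i<j$ with $i\notin J$ and $j\in J$. This number is $\sum_{j\in J}j-\binom{|J|+1}2$. So it suffices to show that
$$F(J)=x(J)+\sum_{j\in J}j-\binom{|J|+1}2-|J|(M+q-|J|)$$
is never positive. Take a maximizer $J$ of largest size. If $i\notin J$ and $i+1\in J$, then
$$F(J\cup\{i\})+F(J\setminus\{i+1\})-2F(J)=x_i-x_{i+1}\ge0,$$
so $J\cup\{i\}$ is a larger maximizer. Hence $J=\{1,\dots,|J|\}$, and $F(J)\le0$ because $x$ is balanced. ∎

**Lemma 3.** *Let $M\ge q\ge1$. Consider $qM$ edge-disjoint paths, each with a chosen direction. Let $I$ be the set of their inner nodes, and suppose that no path starts or ends in $I$. Then there are a set $Y$ of at most $M$ starting nodes and an extension $\gamma\subseteq I$ of $Y$ such that:*

- *$\gamma$ costs at most $H_q\,w(I)/q$;*
- *at least $M-q+1$ of the last edges of the paths have their tails in $Y\cup\gamma$.*

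*Proof.* Delete the edges of directed cycles inside $I$ until none remains. Every node of $I$ still has equal in-degree and out-degree, and all first and last edges survive. Colour the first edges with $q$ colours, $M$ edges each. We process the nodes of $I$ in topological order. An edge is *open* if it is coloured and its head has not been processed. Let $x_i$ count the open edges of colour $i$. Initially $x$ is $M$-balanced.

When $v$ is processed, all its incoming edges are open. Sort the colours on them by increasing $x_i$ and consider them in this order. Suppose that $p$ colours have been *accepted* at $v$ so far. If the current colour has more than $p$ incoming edges, accept it. Otherwise recolour those edges with distinct accepted colours. Finally, copy the colours of the incoming edges to the outgoing edges by any bijection.

Each colour has given at most one edge to each colour before it in the order. By Lemma 2, $x$ stays $M$-balanced.

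Let $Y_i$ consist of the tails of the edges initially coloured $i$, and let $\gamma_i$ list the nodes that accepted $i$. An open edge of colour $i$ always has its tail in $Y_i\cup\gamma_i$. So if $i$ is the $p$-th colour accepted at $v$, then $v$ has at least $p$ neighbours in $Y_i$ or earlier in $\gamma_i$. The $q$ extensions therefore cost at most $H_qw(I)$ in total.

At the end, the open edges are exactly the last edges, and each colour has at least $M-q+1$ of them. Take the cheapest colour. ∎

**Theorem 3.** *If $s$ and $v$ are $2q^2$-linked then, for any weights, $v$ can be captured from $\{s\}$ at cost at most $H_qW/q$.*

*Proof.* Apply Lemma 3 with $M=2q$. Afterwards $v$ has more than $q$ captured neighbours and costs at most $w(v)/q$. ∎

By Example 1, this is tight up to the factor $O(H_q)$. For Theorem 1 we must capture a whole class, which may be arbitrarily large.

**Theorem 4.** *Let $q\ge2$ and let $R$ be the $3q^4$-class of $s$. For any weights, all of $R$ can be captured from $\{s\}$ at cost $O(W\log^2q/q)$, with an absolute implied constant.*

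The proof counts expensive steps scale by scale, as in the analysis of greedy Steiner trees [14].

*Proof.* We may assume that $G$ is connected. To each $v\in R$ attach a new node, called a *terminal*, by $3q^4$ new paths of length two. All new nodes have weight 0. Every terminal is $3q^4$-linked to $s$. Since $v$ must be captured before any new node attached to it, it suffices to capture all terminals.

**The attack.** Define the monotone potential
$$\Psi(S)=\frac{w(S)}q+\frac1{q^2}\sum_vw(v)\min\{q,|N(v)\cap S|\}\ \le\ \frac{2W}q.$$
Start with $S=\{s\}$ and continue until all terminals are captured. If some nonempty extension costs no more than the increase in $\Psi$ it produces, apply it. Such steps cost at most $2W/q$ altogether. Otherwise make a *paid step*: apply a cheapest extension that contains a terminal.

A set $S$ from which a paid step is made has two properties.

- **(P1)** Every node outside $S$ has fewer than $q$ neighbours in $S$.
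- **(P2)** For every extension $\gamma$ of $S$, the nodes outside $S$ with a neighbour in $\gamma$ have total weight at most $q^2$ times the cost of $\gamma$.

Indeed, the first term of $\Psi$ would pay for a node violating (P1). Given (P1), the second term would pay for an extension violating (P2).

Let $\nu(t)$ be the number of paid steps that cost more than $t$. The paid steps cost at most $\sum_t t\,\nu(t)$, where $t$ ranges over $\{2^j:j\in\mathbb Z\}$.

**Regions.** Fix $t$, write $\nu=\nu(t)$, and put
$$r=\frac t{3q},\qquad\delta=\frac t{24q^3},\qquad\mu=\frac q{24H_q}.$$
Let $S_1\subset\dots\subset S_\nu$ be the sets from which these steps are made. No terminal outside $S_i$ can be captured from $S_i$ at cost at most $t$. Let $u_i$ be a terminal captured in the step from $S_i$.

Let $A_i$ consist of $S_i$ and the nodes that can be captured from $S_i$ at cost at most $r$. Put $A_{\nu+1}=V$. These sets are nested, so the *regions* $Z_i=A_{i+1}\setminus A_i$ are disjoint. Moreover $u_i\in Z_i$.

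Let $\rho(v)$ be the least total weight of a path from $v$ to a terminal, including $v$ itself. Call $v$ *near* if $\rho(v)\le\delta$. We need one more property.

- **(P3)** If $y\in Z_i$ is near, then its nearest terminal $u$ is not in $S_i$. If also $i<\nu$, then $u\in S_{i+1}$.

If $u$ were in $S_i$, then $y$ would be in $A_i$, because $\delta\le r$. If $u$ were outside $S_{i+1}$, it could be captured from $S_{i+1}$ through $y$ at cost at most $r+\delta\le t$.

Define the *charge* $\chi_t(v)$ as the length of
$$[\rho(v)-w(v),\ \rho(v)]\cap[\delta/2,\ qt].$$
Call $Z_i$ *thick* if $\chi_t(Z_i)\ge\mu t/2$. Call it *blocked* if $i<\nu$ and at least $q^3$ edges join $Z_i\cap S_{i+1}$ to $V\setminus A_{i+1}$.

**Every region is thick or blocked.** Suppose that $Z_i$ is neither. Take $3q^4$ edge-disjoint paths from $u_i$ to $s$. Stop each at its first node outside $Z_i$, and keep the part that starts at the last near node before that point. These *segments* start at near nodes of $Z_i$ and end outside $Z_i$. Their inner nodes form a set $I\subseteq Z_i$ with no near node. So Lemma 3 applies to any subfamily of them, in either direction.

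Adjacent nodes $v,v'$ satisfy $\rho(v')-w(v')\le\rho(v)$. If some node of $I$ had $\rho>qt$, the intervals of the inner nodes on its segment would therefore cover $(\delta,qt]$, and $Z_i$ would be thick. So $\delta<\rho(v)\le qt$ for all $v\in I$. Since $w(v)\le\rho(v)$, this gives
$$\chi_t(v)=\min\{w(v),\rho(v)-\delta/2\}\ge w(v)/2.$$
Hence $w(I)\le\mu t$. There are two cases.

*Case 1: at least $q^2$ segments end in $A_i$.* Reverse $q^2$ of them and apply Lemma 3 with $M=q$. From $S_i$, the set $Y$ costs at most $qr=t/3$, and $\gamma$ costs at most $H_q\mu t/q=t/24$. We then hold a neighbour of a near node of $Z_i$. By (P3), a further cost of $\delta$ captures a terminal outside $S_i$. The total is below $t$, a contradiction.

*Case 2: fewer than $q^2$ segments end in $A_i$.* The others end outside $A_{i+1}$, so $i<\nu$. As $Z_i$ is not blocked, at least $3q^4-q^2-q^3\ge2q^4$ of them have a last edge whose tail is outside $S_{i+1}$. Apply Lemma 3 to $2q^4$ such segments, with $q^2$ in place of $q$ and $M=2q^2$.

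By (P3), the set $Y$ costs at most $2q^2\delta=r/4$ from $S_{i+1}$. Since $H_{q^2}\le2H_q$, the sequence $\gamma$ costs at most $2H_q\mu t/q^2=r/4$. We obtain an extension of $S_{i+1}$, of cost at most $r/2$, from which more than $q^2$ edges lead out of $A_{i+1}$.

A node $z\notin A_{i+1}$ that receives $c\ge1$ of these edges has $w(z)/c>r/2$, since otherwise it would belong to $A_{i+1}$. These nodes thus weigh more than $q^2r/2$ in total, which contradicts (P2).

**Counting.** There are at most $2\chi_t(V)/(\mu t)$ thick regions.

For the blocked regions, consider a node $z$ that is the outer end of some edges in their definition. Let $j$ be the largest index with $z\notin A_j$. The edges counted at $z$ for different regions are distinct, and all of them come from $S_j$. By (P1) there are fewer than $q$ of them. Also $w(z)>r$, because $z\notin A_j$. So there are at most $|\{z:w(z)>r\}|/q^2$ blocked regions, and
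$$t\,\nu(t)\le\frac2\mu\,\chi_t(V)+\frac t{q^2}\,\bigl|\{z:t<3q\,w(z)\}\bigr|.$$

The ends of the window $[\delta/2,qt]$ have ratio $48q^4$, so each positive number lies in $O(\log q)$ windows. Thus $\sum_t\chi_t(V)=O(W\log q)$. The second terms sum to at most $6W/q$. The paid steps therefore cost $O(W\log^2q/q)$. ∎

### 4.3 Defense Strategies for Arbitrary Networks

Call a number $k$ *$\beta$-blockable* if there are weights with $W\le\beta$ under which every attack on $k$ nodes costs more than 1.

Put $q=\lceil C\beta\ln^2\beta\rceil$ and $\lambda=3q^4$. By Theorem 4, we can fix the absolute constant $C$ so that, whenever $W\le\beta$, each $\lambda$-class can be captured from any of its nodes at cost at most $1/4$.

For a given $k\ge2$, let $\kappa(s)$ be the value of $\kappa$ for the $k$-trees containing $s$. It can be read as a centrality measure, which says how hard it is to confine an attack that holds $s$.

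**Algorithm 1.** *Input: $G$, $\beta$ and $2\le k\le n$. Output: weights $\psi$.*

1. For each node $s$, use Lemma 1 to compute $\hat\kappa(s)\in[\kappa(s),3\kappa(s)]$.
2. Let $X$, the set of *hubs*, be the union of the $\lambda$-classes that contain a node with $\hat\kappa(s)\ge12\beta\lambda$.
3. For $v\in X$, let $\psi(v)$ be the largest number of neighbours of $v$ in one component of $G-X$, or 1 if it has no such neighbour.
4. Use Lemma 1 to compute a fractional cut $\ell$ for the $k$-trees of $G-X$. For $v\notin X$, let $\psi(v)=\sum_{e\ni v}\ell(e)$.

**Lemma 4.** *Under the weights $\psi$, every attack on $k$ nodes costs at least 1.*

*Proof.* Suppose that the attack contains a hub. The first hub is either the seed or is preceded only by nodes of one component of $G-X$. In both cases it alone costs at least 1.

Suppose that the attack avoids $X$. For each node $v$ other than the seed, choose its shortest edge to an earlier node. This edge has length at most $\psi(v)/c(v)$. The chosen edges form a $k$-tree of $G-X$, so their lengths sum to at least 1. ∎

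**Lemma 5.** *If $k$ is $\beta$-blockable, then $|X|<2\beta$ and $\psi(V)\le96\beta^2\lambda$.*

*Proof.* All costs below refer to weights $w$ that witness blockability.

*Hubs are hard to reach.* Let $\hat\kappa(s)\ge12\beta\lambda$, so that $\kappa(s)\ge4\beta\lambda$. Let $R$ be the class of $s$. Normalizing an optimal packing gives a random $k$-tree $U$ that contains $s$ and uses each edge with probability at most $1/(4\beta\lambda)$.

A node outside $R$ is separated from $s$ by fewer than $\lambda$ edges, so it lies in $U$ with probability at most $1/(4\beta)$. Hence some $U$ has $w(U\setminus R)\le1/4$. From any node of $R$, the attacker can capture $R$ and then the rest of $U$ at total cost at most $1/2$. By blockability,
$$\text{every attack that contains a hub costs more than }1/2.\tag{2}$$
In particular $w(v)>1/2$ for every hub $v$, so $|X|<2\beta$.

*Hubs are cheap to fortify.* Let $v\in X$ and $a=\lceil4w(v)\rceil\le6w(v)$. Suppose that a component of $G-X$ contains at least $4\beta\lambda a$ neighbours of $v$. Mark these neighbours and take a minimal tree in the component that contains them. All its leaves are marked. A node of degree at least $\lambda$ in this tree would be $\lambda$-linked to $v$, and hence a hub. So all degrees in the tree are below $\lambda$.

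Root the tree. Repeatedly remove the subtree of a deepest node whose subtree has at least $a$ marked nodes. Each removed piece has between $a$ and $\lambda a$ marked nodes, so we obtain at least $4\beta$ disjoint pieces. One of them has weight at most $1/4$. Capturing it and then $v$ costs at most $1/4+w(v)/a\le1/2$, which contradicts (2).

Therefore $\psi(v)\le24\beta\lambda\,w(v)$, and $\psi(X)\le24\beta^2\lambda$.

*The rest has a small fractional cut.* Let $y$ be a packing of the $k$-trees of $G-X$. Every $k$-tree $U$ has $w(U)>1$, since it can be captured at cost at most $w(U)$. For $u\notin X$, the trees containing $u$ have total at most $\kappa(u)<12\beta\lambda$. Hence
$$\sum_Uy_U\le\sum_Uy_U\,w(U)=\sum_{u\notin X}w(u)\sum_{U\ni u}y_U\le12\beta^2\lambda.$$
By duality and Lemma 1, $\ell(E)\le36\beta^2\lambda$. So $\psi(V\setminus X)\le72\beta^2\lambda$. ∎

*Proof of Theorem 1.* If $n\le\beta$, give every node $2T$ and return $\hat L=0$.

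Otherwise run Algorithm 1 for $k=2,\dots,n$. At the first $k$ with $\psi(V)\le96\beta^2\lambda$, return $\phi=T\psi$ and $\hat L=k-1$. If there is no such $k$, return $\phi=0$ and $\hat L=n$. The budget is $O(\beta^6\log^8\beta)\,T$. By Lemma 4, and because the degrees add a positive amount of time, $L(\phi)\le\hat L$.

It remains to show that $\hat L\le L^*(\Phi)$. We may assume that $k^*=L^*(\Phi)+1\le n$. Let $\phi^*$ be an optimal defense. Under (a), the weights $(d+\phi^*)/T$ show that $k^*$ is $\beta$-blockable. Under (b), take the weights $w$ that Lemma 7 below provides for $\phi^*$. Every attack on $k^*$ nodes costs more than $T-3h(G)\ge T/2$ under $w$, so the weights $2w/T$ show the same.

Since $n>\beta$, the number 1 is not $\beta$-blockable, so $k^*\ge2$. By Lemma 5, the algorithm stops at some $k\le k^*$. ∎

## 5 Attack and Defense Strategies for the Entire Network

Two heuristics from [1, 2] turn out to have complementary strengths. *Majority* captures a node with the most captured neighbours, and it controls the time due to degrees. *Greedy* captures a cheapest node, and it controls the time due to security resources. Majority is also the maximum adjacency ordering of Nagamochi and Ibaraki [15].

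**Lemma 6.** *In a connected network with $\phi=0$, Majority captures all nodes from any seed in time at most $h(G)$.*

*Proof.* The time $d(v)/c(v)$ is at most 1, plus $1/c(v)$ for each later neighbour $u$ of $v$. Assign the latter amount to $u$. If $v$ is the $j$-th captured neighbour of $u$, the choice of $v$ gives $c(v)\ge\max\{1,j-1\}$. So $u$ is assigned at most $1+H_{d(u)}$. ∎

**Lemma 7.** *For every defense $\phi$ there are weights with $W\le3\phi(V)$ and the following property. For every attack of cost $x$, there is an attack containing all its nodes that takes time at most $x+3h(G)$ against $\phi$.*

*Proof.* For $v\in B\subseteq V$, write $d_B(v)=|N(v)\cap B|$ and $p(v)=\phi(v)+|N(v)\setminus B|$. Start with $B=V$, and remove nodes with $p(v)\ge2d_B(v)$ one at a time until none is left.

A removal lowers $p(B)$ by
$$p(v)-d_B(v)\ge\frac{p(v)+d_B(v)}3=\frac{d(v)+\phi(v)}3.$$
Initially $p(B)=\phi(V)$. So the weights $w=d+\phi$ on the removed nodes and $w=0$ on the final set $B$ have total at most $3\phi(V)$. On $B$ we have $d+\phi<3d_B$.

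Follow the given attack, skipping captured nodes. Whenever it first reaches a component of $G[B]$, capture that whole component by running Majority inside it. By Lemma 6, the nodes of $B$ take time at most $3h(G)$. Every other node keeps all its earlier neighbours, so these nodes take time at most $x$. ∎

Let $D(\Phi)$ be the largest time that a defender with budget $\Phi$ can force the attacker to spend on capturing all nodes.

**Theorem 5.** *Let $G$ be connected, with $n\ge2$ and a minimum cut of $\lambda$ edges. Then*
$$n+\frac\Phi{2\lambda}\ \le\ D(\Phi)\ \le\ 3h(G)+6(1+H_\lambda)\frac\Phi\lambda.$$
*The lower bound is guaranteed by placing $\Phi/(2\lambda)$ on each end of each edge of a minimum cut. This defense is therefore within a factor $O(\log n)$ of optimal for this objective.*

*Proof.* Each node takes time at least 1 because of its degree. The first node captured beyond the cut has all its earlier neighbours across the cut. So it takes a further time of at least $\Phi/(2\lambda)$.

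For the upper bound, by Lemma 7 it suffices to capture all nodes at cost $2(1+H_\lambda)W/\lambda$ for any weights. Start at a lightest node, which costs at most $W/n\le W/\lambda$. Whenever a node has at least $\lambda$ captured neighbours, capture it. These steps cost at most $W/\lambda$ in total. Otherwise make a Greedy step.

Suppose that $\nu(t)\ge1$ Greedy steps cost more than $t$. The sets captured just before these steps divide $V$ into $\nu(t)+1$ consecutive nonempty parts. Each part has at least $\lambda$ edges leaving it, so at least $\lambda\nu(t)/2$ edges join different parts.

If $v$ has $j\ge1$ neighbours in earlier parts, then it was available at the Greedy step that began its own part. Hence $j<\lambda$ and $w(v)/j>t$. Counting each edge at its later end gives
$$\nu(t)\le\frac2\lambda\sum_v\bigl|\{1\le j<\lambda:\ w(v)/j>t\}\bigr|.$$
The Greedy steps therefore cost $\int_0^\infty\nu(t)\,dt\le2H_\lambda W/\lambda$. ∎

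Both logarithms in the upper bound are needed, since the uniform defense of a clique forces time $(n-1+\Phi/n)(1+H_{n-1})$. Lemma 6 also shows that Majority is an $O(\log n)$-approximation for capturing a whole undefended connected network. This complements the logarithmic lower bound on its ratio in [3].

## 6 Discussion and Conclusions

We showed that any network can be defended against strategic diffusion without computing the attacker's best response. Fewer than $2\beta$ hubs and one fractional cut suffice to match the optimal loss, with a budget of $T$ times a polynomial in $\beta$. Unless P = NP, no efficient algorithm that certifies its loss can avoid a polynomial overhead in $\beta$. The experiments of [1] favoured defenses based on centrality. Our results supply a worst-case guarantee for one such defense, with a centrality that depends on the loss to be prevented.

Our constants are large, and we have not evaluated the algorithm experimentally. The best exponent in Theorem 1 lies between $1+\varepsilon$ and 6 unless P = NP, and it remains open. One step would be to decide whether the tight square-root bound of Theorem 3 holds for whole classes. With it, the analysis of Algorithm 1 would give exponent 4.
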